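\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par}

\begin{document}
\title{Tukey's conjecture for large numbers of treatments and simultaneous inference under the Neyman-Rubin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that for every level $\alpha$ there is an $r_0(\alpha)$ such that, with $r\ge r_0(\alpha)$ jointly normal estimators and known standard errors, the Tukey-Kramer intervals have simultaneous coverage at least $1-\alpha$ for every covariance matrix. For such $r$, and under conditions ensuring asymptotic normality, variance estimators that are conservative one pair at a time give asymptotically valid simultaneous intervals in blocked experiments.
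\end{abstract}

\section{Introduction}

An experiment with several treatments is usually run to compare all of them. \citet{hss} give the variance of each pairwise comparison under the Neyman-Rubin model, for arbitrary blockings and any number $r$ of treatments. The covariance matrix of the estimators is not identified in this model, so one would like simultaneous intervals that use only a variance bound for each pair. The natural candidates multiply each standard error by the critical value of the normal range \citep{tukey,kramer}.

That these intervals are conservative for every covariance matrix is the generalized Tukey conjecture \citep[see][]{ht}. \citet{hayter84} proved it for independent estimators. Together with the inequality of \citet{anderson}, this handles the variance estimator of \citet{hss} for the difference in means, which needs $2r$ units per block. It does not handle the between-block estimators used for smaller blocks \citep{imai,fogarty,pm}, nor sharper pairwise bounds \citep{agl}. For correlated estimators, \citet{brown} proved the case $r=3$ and \citet{ns} treat $r=4$. See also \citet{hayter89}, and \citet{iy} for recent numerical evidence.

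We prove the conjecture, for known standard errors, at each level for all but finitely many $r$. The inequality has no error term, and the covariance matrix is unrestricted. Our threshold $r_0(\alpha)$ is not explicit and is far larger than any practical number of treatments. The conjecture for moderate $r$ is not settled here.

\section{Simultaneous inference for blocking estimators}

\subsection{Notation and preliminaries}

\subsubsection{Blocking estimators}

As in \citet{hss}, $n$ units with fixed potential outcomes are divided into blocks of sizes $n_c\ge r$. Assignment is balanced and completely randomized within blocks, and independent across blocks. Let $\delta_{st}$ be the sample average treatment effect of $s$ relative to $t$, and let $\hat\delta_{cst}$ be the difference-in-means or the Horvitz-Thompson estimator in block $c$. With $w_c=n_c/n$, put
\begin{equation}\label{est}
\hat\delta_{st}=\sum_c w_c\hat\delta_{cst},\qquad
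\hat V_{st}=\sum_c w_c^2(\hat\delta_{cst}-\hat\delta_{st})^2 .
\end{equation}

\subsubsection{The normal range}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $q=q_r(\alpha)$ be such that the range of $r$ independent standard normals is at most $\sqrt2\,q$ with probability $1-\alpha$. Put $a=q/\sqrt2$, and let $H(k)$ be the probability that the range of $k$ such variables is at most $2a$. For a symmetric matrix $A$ we write $A(m)=m^\top Am$.

\subsection{Simultaneous coverage}

\begin{theorem}\label{main}
For every $\alpha\in(0,1)$ there is an $r_0(\alpha)$ such that, for all $r\ge r_0(\alpha)$ and every centered Gaussian vector $X$ in $\mathbb R^r$,
\[
\PP\Big(|X_i-X_j|\le q_r(\alpha)\sqrt{\var(X_i-X_j)}\ \text{ for all }i,j\Big)\ \ge\ 1-\alpha .
\]
\end{theorem}

Equality holds for independent coordinates with equal variances.

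\begin{theorem}\label{blocks}
Fix $\alpha$ and $r\ge r_0(\alpha)$. Let $n\to\infty$ with uniformly bounded potential outcomes, $\max_cn_c=o(\sqrt n)$, and $\liminf n\var(\hat\delta_{st})>0$ for all $s\ne t$. Suppose that $\PP(\tilde V_{st}\ge(1-\epsilon)\var(\hat\delta_{st}))\to1$ for each pair and each $\epsilon>0$. Then
\[
\liminf\PP\big(|\hat\delta_{st}-\delta_{st}|\le q_r(\alpha)\tilde V_{st}^{1/2}\text{ for all }s,t\big)\ge1-\alpha .
\]
The estimator $\hat V_{st}$ in \eqref{est} satisfies the condition on $\tilde V_{st}$.
\end{theorem}

\begin{proof}
The block-level estimators of the treatment means are unbiased with variance $O(1/n_c)$ \citep[Lemmas 1 and 2]{hss}. So $\sqrt n$ times the centered vector of estimated means has bounded covariance, and it is a sum of independent, uniformly small terms. Its subsequential limits are Gaussian, and Theorem~\ref{main} applies to them.

The sum $\sum_cw_c^2(\hat\delta_{cst}-\delta_{st})^2$ has mean at least $\var(\hat\delta_{st})$ and variance $O(\max_cw_c^2)\var(\hat\delta_{st})=o(n^{-2})$. Its square root differs from $\hat V_{st}^{1/2}$ by at most $|\hat\delta_{st}-\delta_{st}|(\sum_cw_c^2)^{1/2}=o_P(n^{-1/2})$.
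\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We follow the stability method of extremal combinatorics. A smallest counterexample is shown to be nearly balanced, and nearly balanced configurations are shown not to be counterexamples. The notation for blocks is not used again.

Fix $\alpha$ and suppose that the theorem fails for infinitely many $r$. Limits are taken along these $r$. The letters $c,C$ denote positive constants, and $J$ denotes a quantity of the form $C(\log q)^C$. All three may change from line to line.

\subsubsection{A smallest counterexample}

Put $\Lambda=-\log(1-\alpha)$.

\begin{lemma}\label{range}
The sequence $r\bar\Phi(a)$ has a finite positive limit. There is a $\gamma\in(0,1/4]$ such that $H(k)\ge\exp(-\Lambda(k/r)^{1+2\gamma})$ for all large $r$ and all $k\le r$.
\end{lemma}

In particular,
\begin{equation}\label{sizes}
q^2\asymp\log r,\qquad\phi(a)\asymp q/r,\qquad\phi(q)\asymp q^2/r^2,\qquad\bar\Phi(q)\asymp q/r^2 .
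\end{equation}

Write $X_i=\ip g{v_i}$ with $g$ standard Gaussian. For an \emph{edge} $ij$, put $u_{ij}=(v_i-v_j)/|v_i-v_j|$ and $U_{ij}=\ip g{u_{ij}}$. The edge is \emph{violated} if $|U_{ij}|>q$. Let $F$ be the probability that no edge is violated.

Put $\alpha_k=\Lambda(k/r)^{1+\gamma}$. Keeping $q$ fixed, let $n\le r$ be the smallest number of points for which some configuration has
\begin{equation}\label{counter}
F<e^{-\alpha_n}.
\end{equation}
The union bound $1-F\le Cq(n/r)^2$ gives $n\ge r/q^2$.

Adding a little independent noise preserves \eqref{counter}, so the covariance $B$ of $X$ on the space of contrasts may be taken nonsingular. For small enough $\epsilon\le r^{-10}$, a minimizer of $F+\epsilon(\operatorname{tr}B-\log\det B)$ also satisfies \eqref{counter}. We fix this minimizer. Since $F$ is scale invariant, it has $\operatorname{tr}B=n-1$. Let $o$ be any point whose projection on the affine hull of the $v_j$ lies in their convex hull. Replacing one $v_i$ by $o+e^x(v_i-o)$ changes the trace at rate $O(n)$ and the log determinant at rate $O(1)$, so
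\begin{equation}\label{stat}
|\partial F/\partial x|\le r^{-8}\quad\text{at }x=0 .
\end{equation}

Let $I$ consist of $pn$ points, $0<p\le1/2$. The Gaussian correlation inequality \citep{royen} says that symmetric convex events are nonnegatively correlated. With the minimality of $n$, it shows that no edge inside $I$ or inside $I^c$ is violated with probability at least $\exp(-\alpha_n[p^{1+\gamma}+(1-p)^{1+\gamma}])$. Hence
\begin{align}
\PP(\text{an edge inside $I$ is violated})&\le\alpha_np^{1+\gamma},\label{inside}\\
\PP(\text{there are violated edges, and all join $I$ to $I^c$})&\ge c\alpha_np .\label{cut}
\end{align}
When the event in \eqref{cut} occurs for $I=\{i\}$, we call $i$ \emph{pivotal}. At most two points are pivotal at once.

\subsubsection{The shape of the counterexample}

Given an origin and a set $W$ of indices, write $v_i=h_iz_i$ with $|z_i|=1$, and put
\begin{gather*}
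Z_i=\ip g{z_i},\qquad y_i=h_i-1,\qquad\rho_{ij}=\ip{z_i}{z_j},\qquad K_{ij}=q^2\rho_{ij},\\
\Delta=\avg_{i\ne j}K_{ij}^2,\qquad\Upsilon=q^2\avg_iy_i^2 ,
\end{gather*}
with averages over $W$. We use four conditions.
\begin{enumerate}
\item[(D1)] $\avg_{i,j}\exp(|K_{ij}|/J)\le C$.
\item[(D2)] For each $i\in W$, $\avg_jK_{ij}^2\le J$, and $|K_{ij}|\le J$ for all but a fraction $O(q^{-2000})$ of the $j$.
\item[(D3)] For each $i\in W$, $\avg_jK_{ij}^2\le q^{-0.4}$ and $|y_i|\le C/q^2$. Also $\avg_iy_i=0$.
\item[(D4)] $\avg_i(\avg_{j\ne i}K_{ij})^2\le o(1)(\Delta+\Upsilon)$.
\end{enumerate}
Let $M=6000$. The origin will always lie off the affine hull, so the $v_i$ are linearly independent.

\begin{lemma}\label{coarse}
We have $n\ge r/J$. There are an origin, a scale, and a set $W$ omitting a fraction $O(q^{-M})$ of the points, for which (D1) and (D2) hold, $|y_i|\le J/q$ on $W$, and $|\avg_Wv_i|\le Jq^{-M}$. Let $\mathcal T$ be the event that $|Z_i-Z_j|\le a(2-\rho_{ij})$ for all $i,j\in W$. Then $F\ge\PP(\mathcal T)-J/q$.
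\end{lemma}

\begin{lemma}\label{fine}
If moreover $n/r\to1$ and $\Delta\le q^{-0.9}$, then the origin, the scale and $W$ can be changed so that (D1)--(D4) hold, $W$ still omits a fraction $O(q^{-M})$, and either $W$ contains every point or $\Delta\ge q^{-5001}$.
\end{lemma}

\subsubsection{Comparison with the balanced case}

\begin{lemma}\label{local}
(a) Always $\PP(\mathcal T)\ge H(|W|)$. If $|W|/r\to1$ and (D1), (D2), (D4) hold with $\Upsilon$ replaced by $0$, then $\PP(\mathcal T)\ge H(|W|)+\Delta/J$.

(b) If $|W|/r\to1$ and (D1)--(D4) hold, then no edge inside $W$ is violated with probability at least $H(|W|)+(\Delta+\Upsilon)/J$.
\end{lemma}

Lemmas~\ref{range} and~\ref{coarse} are proved in Appendix~A, Lemma~\ref{fine} in Appendix~B, and Lemma~\ref{local} in Appendix~C. They imply Theorem~\ref{main}.

\medskip
\begin{proof}
By Lemma~\ref{range}, $H(|W|)\ge H(n)\ge\exp(-\alpha_n(n/r)^\gamma)\ge e^{-\alpha_n}$. Lemmas~\ref{coarse} and~\ref{local}(a) give
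\[
e^{-\alpha_n}>F\ge\exp(-\alpha_n(n/r)^\gamma)-J/q .
\]
Since $\alpha_n\ge1/J$, it follows that $n/r\to1$.

Suppose $\Delta>q^{-0.9}$. As $\avg_jh_j\rho_{ij}=O(Jq^{-M})$ and $|y_j|\le J/q$, condition (D4) holds with $\Upsilon$ replaced by $0$. So $F\ge H(n)+\Delta/J-J/q\ge e^{-\alpha_n}$, contradicting \eqref{counter}.

Otherwise, apply Lemmas~\ref{fine} and~\ref{local}(b). If $W$ contains every point, then $F\ge H(n)$. If not, \eqref{sizes} gives $F\ge H(n)+q^{-5001}/J-Cq^{1-M}\ge H(n)$. Both conclusions contradict \eqref{counter}.
\end{proof}

\newpage
\section*{Appendices}
\appendix

\section{Proof of Lemmas~\ref{range} and~\ref{coarse}}

Throughout the appendices we use the theorem of \citet{prekopa} that marginals of log-concave functions are log-concave.

\subsection{Proof of Lemma~\ref{range}}

If $k\bar\Phi(a)\to\theta$, the limit law of normal extremes gives $H(k)\to e^{-\psi(\theta)}=\PP(E_1E_2\ge\theta^2)$, where $E_1,E_2$ are independent standard exponentials. Thus $r\bar\Phi(a)\to\theta_0$, where $\psi(\theta_0)=\Lambda$.

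Put $\theta=k\bar\Phi(a)$ and $\lambda=\phi(a)/\bar\Phi(a)$. Since $\bar\Phi$ is log-concave, the maximum of $k$ normals exceeds $a+x/\lambda$ with probability at most $\min(1,\theta e^{-x})$, for every real $x$. Split the $k$ variables into two groups by fair coin tosses. With probability $1/4$ the largest falls in the first group and the smallest in the second, and given the split the groups are independent. So for $\theta<1$,
\[
1-H(k)\le4\theta^2(1+2\log(1/\theta)).
\]
For a small constant $\epsilon$, this proves the bound for $k\le\epsilon r$ and any $\gamma\le1/4$.

The function $\psi$ is convex by Pr\'ekopa's theorem. It is smooth and positive on $(0,\infty)$, and $\psi(0)=\psi'(0)=0$. Hence $\theta\psi'(\theta)>\psi(\theta)$. The formula $H(k)=k\int\phi(x)[\Phi(x+2a)-\Phi(x)]^{k-1}dx$ extends $H$ to real $k$, with $H(k)/k$ decreasing and log-convex. Therefore $\psi_r(x)=-\log H(xr)$ converges to $\psi(\theta_0x)$ together with its derivative, uniformly on $[\epsilon,1]$. For some $\gamma>0$ we get $x\psi_r'\ge(1+2\gamma)\psi_r$ there. Integrating gives $\psi_r(x)\le\Lambda x^{1+2\gamma}$.

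\subsection{Disjoint tail events have nearly orthogonal directions}

The next lemma is related to the moment bounds of \citet{shamov} for kernels of multiplicative chaos.

\begin{lemma}\label{decor}
Let $u_k$ be unit vectors, $w$ a probability vector, $t>0$ and $L\ge1$. Suppose that events $G_k\subset\{\ip g{u_k}\ge t\}$ satisfy $\PP(G_k)\ge e^{-t^2/2-L}$ and $\sum_kw_k1_{G_k}/\PP(G_k)\le e^L$. Then, with absolute constants,
\[
\sum_{k,l}w_kw_l\exp\big(ct^2|\ip{u_k}{u_l}|/L\big)\le C .
\]
\end{lemma}

\begin{proof}
Let $D$ denote relative entropy and $\mathsf N$ the standard Gaussian law. We use the inequality $W_2(\nu,\mathsf N)^2\le2D(\nu\|\mathsf N)$ of \citet{talagrand} for the quadratic transport distance.

Let the set $\{t^2\ip{u_k}{u_l}\ge x\}$ have $w\otimes w$ measure $p>0$, and draw $(k,l)$ from $w\otimes w$ conditioned on it. The law $\nu_k$ of $g$ given $G_k$ has density at most $e^L$ with respect to $N(tu_k,I)$. The mixture of the laws $\nu_k\otimes\nu_l$ has density at most $e^{2L}/p$ with respect to $\mathsf N\otimes\mathsf N$. So, for independent standard Gaussians $g_1,g_2,g_3$, the pair $(g_1+tu_k,g_2+tu_l)$ is within squared distance $C(L+\log(1/p))$ of $\mathsf N\otimes\mathsf N$. By joint convexity of $D$, the vector
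\[
O=(g_1+g_2+g_3+tu_k+tu_l)/\sqrt3
\]
satisfies $D(O\|\mathsf N)\le C(L+\log(1/p))$. For mutual information,
\begin{align*}
\tfrac16t^2\,\E|u_k+u_l|^2-D(O\|\mathsf N)&=I(k,l;O)\\
&\le I(k;l)+I(k;O\mid l)+I(l;O\mid k)\le\log(1/p)+\tfrac13t^2 .
\end{align*}
Hence $x\le C(L+\log(1/p))$. Replacing $u_l$ by $-u_l$ and reflecting $\nu_l$ treats the other tail. Integrating the tail bound proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{coarse}}

Call a weight or a fraction \emph{negligible} if it can be made $O(q^{-M'})$ for any prescribed $M'$ by enlarging the constants in $J$. ``Almost all'' has the corresponding meaning. Multiplying by a fixed power of $q$ preserves negligibility.

\paragraph{Step 1: an expander.} Let $\alpha_n\omega_e$ be the probability that $e$ is violated and maximizes $|U_e|$. Then $\omega_e\le Cq/n^2$. Also $\sum_e\omega_e\asymp1$, by \eqref{counter} and the minimality of $n$. Let $\vol I$ be the sum of the weighted degrees in $I$. By \eqref{inside} and \eqref{cut}, every degree is at least $c/n$, and for $|I|\le n/2$ the edges leaving $I$ have weight at least $c\vol I$. Cheeger's inequality \citep{sj} then gives, for every function $f$ on the points,
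\begin{equation}\label{poinc}
\avg_i(f_i-\avg f)^2\le C\sum_{ij}\omega_{ij}(f_i-f_j)^2 .
\end{equation}
We also have the following.
\begin{quote}
$(*)$ If the edges with $|f_i-f_j|>1$ have negligible weight, then $f$ is within $C\log\log q$ of its median outside a set of negligible volume.
\end{quote}
Indeed, let these edges have weight at most $\epsilon=q^{-M'}$, and let $b_k$ be the volume of $\{f>\text{median}+k\}$. Expansion gives $cb_{k+1}\le\epsilon+b_k-b_{k+1}$, so $b_k$ is small after boundedly many steps. By \eqref{inside}, $b_{k+1}\le2\epsilon+Cb_k^{1+\gamma}$, so $b_k=O(\epsilon)$ after $C\log\log q$ more. The lower tail is the same.

Apply Lemma~\ref{decor} to the edges with $\omega_e\ge q^{-M'}/n^2$. Take $w\propto\omega$, $t=q$, $L=C\log q$, and let $G_e$ be the event that $e$ is the maximizer and $U_e>q$. By Jensen's inequality, every set $\mathcal E$ of these edges with weight at least $q^{-M'}$ satisfies
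\begin{equation}\label{frob}
\Big\|\sum_{e\in\mathcal E}\omega_eu_eu_e^\top\Big\|_F\le\frac J{q^2}\sum_{e\in\mathcal E}\omega_e .
\end{equation}

\paragraph{Step 2: the origin.} Take any origin. If $h_j\le h_i/5$, then $U_{ij}=Z_i\cos\theta+N\sin\theta$ with $N$ standard normal and $|\sin\theta|\le1/5$. A violation then needs $|Z_i|>3q/4$ or $|N|>5q/4$. By \eqref{sizes}, such violations have total probability $O(r^{-c})$. Applying $(*)$ to $\log_5h_i$ shows that, outside a set of negligible volume, $h_i$ is within a factor $J$ of its median.

Choose $o_0$ whose median distance $R$ to the points is at most twice the infimum over all origins. Let $W_0$ be the set of points within $JR$ of $o_0$. For the moment, move all other points to $o_0$. Applying \eqref{poinc} to linear functions, and then \eqref{frob}, shows that the covariance operator of the resulting points has Frobenius norm at most $JR^2/q^2$. The same follows for the covariance operator of $W_0$.

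Take as origin the mean of $W_0$, moved very slightly in a direction orthogonal to the affine hull. Almost all $h_i$ lie in $[R/J,JR]$. So $S=\avg_iz_iz_i^\top$, averaged over all points, has $\|S\|_F\le J/q^2$. Equivalently, $\avg_{i,j}K_{ij}^2\le J$.

By \eqref{frob} and Cauchy-Schwarz, $S(u_e)\le J/q^4$ outside a set of edges of negligible weight. Applying $(*)$ to a multiple of the seminorm $S(v_i)^{1/2}$ gives $\avg_jK_{ij}^2=q^4S(z_i)\le J$ for almost all $i$.

\paragraph{Step 3: the form of a violation.} For an edge $ij$, the variables
\[
\sigma=\frac{Z_i-Z_j}{\sqrt{2-2\rho_{ij}}},\qquad\tau=\frac{Z_i+Z_j}{\sqrt{2+2\rho_{ij}}}
\]
are independent standard normals, and
\begin{equation}\label{theta}
U_{ij}=\sigma\cos\theta+\tau\sin\theta,\qquad\tan\theta=\frac{h_i-h_j}{h_i+h_j}\sqrt{\frac{1+\rho_{ij}}{1-\rho_{ij}}} .
\end{equation}
Let $1\le k\le cq^2$. Suppose that $ij$ is violated, $|K_{ij}|\le k$, and $|Z_i|,|Z_j|\le a+k/a$. Then $|\sigma|+|\tau|\le q+Ck/q$ and $|\sin\theta|\le0.8$. Comparison with $|U_{ij}|>q$ gives $\theta^2\le Ck/q^2$, and then $|\tau|\le Ck/q$. Since $\sigma^2+\tau^2>q^2$, we obtain
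\begin{equation}\label{window}
|\log(h_i/h_j)|\le C\sqrt k/q,\qquad|\sigma|\ge q-Ck^2/q^3,\qquad|Z_i|\ge a-Ck/q .
\end{equation}
The event $\Omega=\{\max_i|Z_i|\le a+C(\log q)/a\}$ fails with negligible probability. For small $\theta$, the density of $\tau$ given $U_{ij}$ is bounded. Therefore
\begin{equation}\label{edgeprob}
\PP(ij\text{ is violated},\ \Omega)\le C(|K_{ij}|+\log q)/r^2 .
\end{equation}
(For $|K_{ij}|\ge q$ this follows from \eqref{sizes}.) Summing over edges gives $\alpha_n\le J(n/r)^2$, so $n\ge r/J$.

\paragraph{Step 4: conclusion.} At most two points are pivotal at once. So for almost all $i$, the event that $i$ is pivotal and $\Omega$ holds has probability at least $c\alpha_n/n$. By \eqref{edgeprob} and Step 2, partners $j$ with $|K_{ij}|>J$ account for at most half of this, if $J$ is large enough. By \eqref{window} and the symmetry $g\mapsto-g$,
\begin{equation}\label{Gi}
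\PP(i\text{ is pivotal},\ Z_i\ge a-J/a)\ge c\alpha_n/n .
\end{equation}
Lemma~\ref{decor}, applied to these events with uniform weights, gives (D1) on a set containing almost all points. Markov's inequality then gives (D2) for almost all $i$, and shows that the edges with $|K_{ij}|>J$ have negligible weight. By \eqref{window} and $(*)$, almost all $\log h_i$ are within $J/q$ of their median, which we scale to $0$. Let $W$ be the set of points with all these properties. It differs from $W_0$ by a negligible fraction, which gives the bound on $\avg_Wv_i$.

Finally, suppose that $\mathcal T$ and $\Omega$ hold and that an edge in $W$ with $|K_{ij}|\le J$ is violated. By \eqref{window}, $q-J/q^3\le|\sigma|\le q(1+C\rho_{ij}^2)$. These events have total probability at most $r^2\phi(q)J/q^3\le J/q$. The remaining edges contribute $O(q^{-1999})$.

\section{Proof of Lemma~\ref{fine}}

Now $n\asymp r$ and $\alpha_n\asymp1$.

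\paragraph{Step 1: rows.} Let $I\subset W$ contain a fraction at least $q^{-M}$. Cauchy-Schwarz for the operators $\avg_Iz_iz_i^\top$ and $\avg_Wz_iz_i^\top$, followed by (D1), gives
\[
\avg_{I\times W}K_{ij}^2\le(\avg_{I\times I}K_{ij}^2)^{1/2}(\avg_{W\times W}K_{ij}^2)^{1/2}\le Jq^{-0.45}.
\]
After deleting a fraction $q^{-M}$, we may thus assume that $\avg_jK_{ij}^2\le q^{-0.41}$ for all $i\in W$.

\paragraph{Step 2: a tail bound.} Let $1\le J_0\le J$ satisfy $q^2\max_Wy_i^2\le J_0$. Let $j\in W$, and let $i$ be any point with $|\rho_{ij}|\le1/2$ and $\avg_lK_{il}^2=o(1)$. Condition on $Z_i$ and $Z_j$, both at most $2q$ in absolute value, with $|Z_j|=a+x/a$. We claim that for $x'\ge0$ and $x\ge C(J_0+x')$,
\begin{equation}\label{tail}
\PP\big(|U_{lj}|\le q+x'/q\text{ for all }l\in W\setminus\{i,j\}\ \big|\ Z_i,Z_j\big)\le Ce^{-cx}.
\end{equation}

By \eqref{counter} and \eqref{edgeprob}, with probability at least $c$ some edge in $W$ with $|K|\le1$ is violated. One of its ends then has $|Z_l|\ge a-C/a$. The set $W'=\{l\in W:|K_{il}|,|K_{jl}|\le1\}$ omits $o(r)$ points. So by symmetry and a union bound, $\PP(\max_{W'}Z_l\ge a-C/a)\ge c$. For a larger constant $C'$, the same maximum exceeds $a+C'/a$ with probability at most $c/2$. Its distribution function is log-concave, and hence
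\[
\PP\big(\max\nolimits_{W'}Z_l\le a-x/(2a)\big)\le Ce^{-cx}.
\]
The coefficients in the regression of $Z_l$ on $(Z_i,Z_j)$ are $O(q^{-2})$, so the same bound holds conditionally. Finally, if $Z_j=-a-x/a$ and $Z_l\ge a-x/(2a)$ with $l\in W'$, then $U_{lj}\ge q+(cx-CJ_0)/q$. This proves \eqref{tail}.

\paragraph{Step 3: restoring the deleted points.} Suppose $\Delta\le q^{-5000}$. Since $S(z_i)\le\|S\|_F$, every point $i$, in $W$ or not, has $\avg_jK_{ij}^2\le q^{-2000}$. Every point is pivotal with probability at least $c/r$. Within that event, each of the following has probability $o(1/r)$:
\begin{itemize}
\item a violated edge $ij$ with $j\notin W$ or $|K_{ij}|>1$, by \eqref{sizes};
\item $|Z_i|>a+J/a$;
\item any other violated edge $ij$ with $|Z_j|>a+J/a$, by \eqref{sizes} and \eqref{tail}.
\end{itemize}
So \eqref{window} applies with $k=J$. It gives $|y_i|\le J/q$ and \eqref{Gi} for every $i$. By Lemma~\ref{decor}, (D1) holds for the set of all points, which we now take as $W$.

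\paragraph{Step 4: the lengths $h_i$.} Call an edge \emph{ordinary} if it lies in $W$ and has $|K_{ij}|\le J$. At each $i\in W$, only a fraction $O(q^{-2000})$ of the edges is not ordinary.

First, $|v_i-v_j|\ge q^{-4}$ for all $i\in W$ and all $j\ne i$. Otherwise, for ordinary $il$, the angle between $u_{il}$ and $u_{jl}$ is $O(q^{-4})$. Then $il$ is violated without $jl$ with probability $O(q^{-4}\phi(q))$, and $i$ is pivotal with probability $o(1/r)$. This contradicts \eqref{cut}.

Raise the thresholds of some set of edges, including $ij$, to $q+x/q$. Let $T_{ij}(x)$ be $\phi(q+x/q)$ times the conditional probability, given $U_{ij}=q+x/q$, that no other edge exceeds its threshold. Let $ij$ be ordinary and $x\le q$. Under this conditioning $\tau$ has bounded density, $|\tau|>q/2$ has probability $O(e^{-cq^2})$, and \eqref{theta} gives $\max(Z_i,-Z_j)\ge a+c|\tau|-C|K_{ij}|/q$. By \eqref{tail},
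\begin{equation}\label{Tij}
T_{ij}(x)\le C(q/r^2)(J_0+|K_{ij}|+x)e^{-x}.
\end{equation}
For $x>q$ this follows from \eqref{sizes}. For the same reason, the integral of $|\tau|$ against the measure with total mass $T_{ij}(0)$ is at most $C(J_0+|K_{ij}|)^2/r^2$.

Now use \eqref{stat}. Scaling $v_i$ rotates $u_{ij}$ at speed $O(q^4)$, so the edges that are not ordinary contribute $o(1/r)$. On an ordinary edge, $\theta$ moves at speed $1/2+o(1)$, which is symmetric in $i$ and $j$. Also $\partial U_{ij}/\partial\theta=\tau/\cos\theta-q\tan\theta$ when $U_{ij}=q$. Put $f_i=q^2\log h_i$. We obtain symmetric weights $w_{ij}\asymp n^2T_{ij}(0)/q$ on ordinary edges, and zero elsewhere, such that
\begin{equation}\label{harm}
|\avg_jw_{ij}(f_i-f_j)|\le CJ_0^2,\qquad\avg_jw_{ij}^2\le CJ_0^2\qquad(i\in W).
\end{equation}

Let $I\subset W$ have $pn$ points, $0<p\le1/2$. Let $F(x)$ be the coverage when the edges leaving $I$ have threshold $q+x/q$. It is log-concave in $x$, and $F(\infty)-F(0)\ge cp$ by \eqref{cut}. By \eqref{Tij}, $F'(x)\le Cp(J_0+x)e^{-x}$. Thus $F(CJ_0)-F(0)\ge cp/2$, and log-concavity gives $F'(0)\ge cp/J_0$. That is,
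\[
n^{-2}\sum_{i\in I,\,j\notin I}w_{ij}\ge cp/J_0 .
\]

Take $I=\{f\ge t\}$. Summing \eqref{harm} over $I$ gives $n^{-2}\sum_{i\in I,j\notin I}w_{ij}(f_i-f_j)\le CJ_0^2p$. So half the weight leaving $I$ goes to points with $f_j\ge t-CJ_0^3$. By Cauchy-Schwarz and \eqref{harm}, these points form a fraction at least $c/J_0^4$. Starting from $t=\max f$, we reach the median in $CJ_0^4$ steps. The same holds from below, so $f$ has oscillation at most $CJ_0^7$ on $W$.

With $J_0=J$, this gives $|y_i|\le J/q^2$ after rescaling. We may then repeat the argument with $J_0=1$, and obtain $|y_i|\le C/q^2$.

\paragraph{Step 5: centering.} Move the origin to the mean of $W$. Then move it orthogonally to the affine hull until $\sum_{i\ne j}\ip{v_i}{v_j}=0$, and rescale so that $\avg y_i=0$. The total displacement is $O(Jq^{-M})$, so all the bounds above persist. Now $\sum_{j\ne i}h_ih_j\rho_{ij}=\avg_jh_j^2-h_i^2$. With $|y_j|\le C/q^2$, this gives (D4).

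\section{Proof of Lemma~\ref{local}}

We replace the acceptance region by a Voronoi cell of a lattice, because the facets of such a cell are centrally symmetric. Derivatives of the Gaussian mass of Voronoi cells were used for another purpose by \citet{rsd}.

\subsection{A derivative formula}

Let $\mathcal L$ be a lattice spanning a Euclidean space. Let $E$ and $Q$ be symmetric, and suppose that
\[
A=2I+\eta E,\qquad B=I+\eta E+\eta^2Q
\]
are positive definite for $0\le\eta\le1$. Let $X\sim N(0,B)$, and let $f(\eta)$ be the probability of the cell
\[
\mathcal V=\{x:\ip xm\le\tfrac a2A(m)\text{ for all }m\in\mathcal L\}.
\]
Call $m$ \emph{relevant} if it defines a facet. That facet is symmetric about $c_m=\frac a2Am$, since reflection in $c_m$ exchanges the constraints $k$ and $m-k$ on it.

Condition $X$ on the hyperplane of the facet, and let $\mu_m$ be its conditional mean. Let $\pi_m(s)$ be the probability of the facet when this mean is moved to $c_m+s(\mu_m-c_m)$. The function $\pi_m$ is even and log-concave. Put
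\[
t_m=\frac{aA(m)}{2\sqrt{B(m)}},\qquad T_m=\frac{\phi(t_m)\pi_m(1)}{\sqrt{B(m)}},\qquad\Xi_m=-(\log\pi_m)'(1)\ge0 .
\]
With $D(m)=E(m)^2-4|m|^2Q(m)$, we have $t_m^2=a^2|m|^2+a^2\eta^2D(m)/(4B(m))$.

\begin{lemma}\label{flow}
Summing over relevant $m$,
\begin{equation}\label{deriv}
f'(\eta)=\sum_mT_m\Big(\frac{a\eta D(m)}{4B(m)}+\frac{\Xi_m}{a\eta}\Big).
\end{equation}
In particular, $f(1)\ge f(0)$ if $Q=0$. This holds for every $a>0$.
\end{lemma}

\begin{proof}
Only finitely many primitive vectors are ever relevant, and their directions are distinct, so $f$ is continuously differentiable. Let $x_m$ be the Gaussian centroid of facet $m$. We have $\eta A'=A-2I$ and $\eta B'=2B-A$. The motion of the facets contributes $\frac a2\sum_mT_m(A(m)-2|m|^2)$ to $\eta f'$. By the heat equation and the divergence theorem, the change of covariance contributes $-\frac12\sum_mT_m\ip{(2B-A)m}{B^{-1}x_m}$. Adding,
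\[
\eta f'=a^{-1}\sum_mT_m\big(c_m^\top B^{-1}x_m-a^2|m|^2\big).
\]
In the inner product given by $B^{-1}$, the vector $\mu_m$ has length $t_m$ and is orthogonal to the hyperplane. So $c_m^\top B^{-1}x_m=t_m^2+(c_m-\mu_m)^\top B^{-1}(x_m-\mu_m)=t_m^2+\Xi_m$.
\end{proof}

\subsection{A quantitative form of log-concavity}

Let $\nu$ be the standard Gaussian law conditioned on a polytope $P$, or on a cylinder over a polytope. For each coordinate $l$, select measurably some lines parallel to $e_l$. Each selected line must meet $P$ in an interval that contains $x_l=0$ and ends, at $|x_l|=\beta\ge2$, on a facet with normal $e_l+w_l$, where $w_l\perp e_l$ and $|w_l|\le C$. Put $\kappa_l(x)=\beta\phi(\beta)$ if the line through $x$ is selected, and $\kappa_l(x)=0$ otherwise.

\begin{lemma}\label{cap}
Let $\pi(s)$ be the Gaussian measure of $P+sz$. Then
\[
-(\log\pi)''(0)\ge c\,\E_\nu\min_v\Big[|v|^2+\sum_l\kappa_l\big(\ip z{e_l+w_l}-\ip v{w_l}\big)^2\Big].
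\]
\end{lemma}

\begin{proof}
The left side equals $|z|^2-\var_\nu\ip zx$. For a cylinder we may take $z$ in the base, and solve the following problem there. Let $\mathsf L$ be the Ornstein-Uhlenbeck generator, and solve $-\mathsf L\psi=\ip zx-\E_\nu\ip zx$ with Neumann boundary conditions. On a bounded convex domain, $\psi\in H^2$ and
\[
\E_\nu(\mathsf L\psi)^2\ge\E_\nu\big(|\nabla\psi|^2+\|\nabla^2\psi\|_F^2\big).
\]
This is the weighted Reilly inequality \citep{km}, extended from smooth convex domains by approximation \citep[Section 3.2]{grisvard}. The variance equals both $\E_\nu(\mathsf L\psi)^2$ and $\E_\nu\ip z{\nabla\psi}$. So the field $v=z-\nabla\psi$ satisfies
\[
|z|^2-\var_\nu\ip zx\ge\E_\nu\big(|v|^2+\|\nabla v\|_F^2\big).
\]

On almost every selected line, $G=\ip v{e_l+w_l}$ takes the value $\ip z{e_l+w_l}$ at the endpoint. Since $\int_0^\beta dx/\phi(x)\le C/\kappa_l$, Cauchy-Schwarz and the Gaussian Poincar\'e inequality on an interval give $\kappa_l\E(\ip z{e_l+w_l}-G)^2\le C\E(G')^2$, with expectations along the line. As $\kappa_l\le1$,
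\[
\kappa_l\E\big(\ip z{e_l+w_l}-\ip v{w_l}\big)^2\le C\E\big(v_l^2+|\partial_lv|^2\big).
\]
Integrate over the lines and sum over $l$.
\end{proof}

\subsection{The choice of cell}

We treat (a) and (b) together. In (a), replace $v_i$ by $z_i$, so that $y=0$. Let $\mathcal L=\{m\in\mathbb Z^W:\sum m_i=0\}$, regard $X$ modulo constant vectors, and call $e=e_i-e_j$ a \emph{root}. With $Y=\operatorname{diag}(y)$, define
\[
(2I+E)_{ij}=\frac{2\ip{v_i}{v_j}+2h_i^21_{i=j}+y_iy_j}{h_i+h_j},\qquad Q=\tfrac12(YE+EY)-Y^2-\tfrac12yy^\top .
\]
Direct multiplication shows that $I+E+Q$ is the Gram matrix of the $v_i$. The Cauchy matrix $1/(h_i+h_j)$ is positive semidefinite, so $A_1:=2I+E\succeq\operatorname{diag}(h)$. Hence $A\succeq cI$, and
\[
B=(1-\eta)^2I+\eta(1-\eta)A_1+\eta^2(I+E+Q)\succeq(1-\eta)^2I
\]
is positive definite. The entries satisfy
\[
E_{ii}=2y_i+O(y_i^2),\qquad E_{ij}=\tilde\rho_{ij}+O(|y_iy_j|),\qquad\tilde\rho_{ij}=\frac{2h_ih_j\rho_{ij}}{h_i+h_j}.
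\]

Every $m$ is a sum of at most $|m|^2/2$ roots, so $f(0)=H(|W|)$. In (a) we have $Q=0$, and at $\eta=1$ the root constraints are exactly $\mathcal T$. This proves the first claim of (a).

In (b), expanding gives $D(e)=4\tilde\rho_{ij}^2+O((y_i^2+y_j^2)(q^{-2}+|\rho_{ij}|))$. Thus
\begin{equation}\label{rootD}
-C(y_i^2+y_j^2)/q^2\le D(e)\le C\rho_{ij}^2+C(y_i^2+y_j^2)/q^2 .
\end{equation}
At $\eta=1$ the cell imposes $|U_{ij}|\le t_e$. So the probability that $X\in\mathcal V$ and some edge is violated is at most $Cq^3\avg(\rho_{ij}^2+y_i^2/q^2)\le C(\Delta+\Upsilon)/q$. (For $\rho_{ij}>1/2$, use \eqref{sizes} directly.) In both cases it therefore suffices to prove
\begin{equation}\label{goal}
f(1)-f(0)\ge(\Delta+\Upsilon)/J .
\end{equation}

We first show that, with $a'=a(1-C/q^2)$,
\begin{equation}\label{tangent}
aA(m)\ge a'(B(m)+|m|^2)\quad\text{for relevant }m .
\end{equation}
Since $B+I=A+\eta^2Q$, this is trivial in (a). In (b), $c_m\in\mathcal V$ shows that the coordinates of $Am$ differ by $O(1)$. Their average is $\eta b$, where $b=\ip{A_1\mathbf1}m/|W|$. By Cauchy-Schwarz and (D3), $b^2\le CA_1(m)/q^2$. So $\eta(Em)_i=\eta b+O(1+|m_i|)$, and
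\[
\eta^2Q(m)\le\eta^2\big(b\ip ym-\tfrac12\ip ym^2\big)+C|m|^2/q^2\le\tfrac12\eta^2b^2+C|m|^2/q^2\le CA(m)/q^2 .
\]
This proves \eqref{tangent}. It implies $t_m\ge a'|m|$, and so $\phi(t_m)\le(Cq/r)^{|m|^2}$.

\subsection{The negative terms}

These occur only in (b). We show that their sum in \eqref{deriv} is at most $J(\Delta+\Upsilon)/q$ in absolute value, uniformly in $\eta$.

If $D(m)<0$, then $B(m)>A(m)^2/(4|m|^2)\ge c|m|^2$. By \eqref{rootD}, the roots contribute $O(\Upsilon/q)$. Any other $m$ contributes at most
\begin{equation}\label{neg}
q(Cq/r)^{|m|^2}\pi_m(1)Q(m),\quad\text{where}\quad Q(m)\le C|m|^4\Big(\sum_iy_i^2+\sum_{i\ne j}\rho_{ij}^2\Big).
\end{equation}
The sums run over the support of $m$, whose size we denote by $s$. If some $|m_i|\ge2$, then $|m|^2\ge s+3$. Such vectors contribute $O(e^{Cq}r^{-3})(\Delta+\Upsilon)$ in total. There remain the vectors with entries $0,\pm1$ and $s\ge4$.

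On the support, put $w_i=\sum_{k\ne i}(\min(|K_{ik}|,q)+q^{-2})$. Fix a matching $i\leftrightarrow i'$ between the positive and the negative entries. We claim that, with two suitable indices omitted from the product,
\begin{equation}\label{thin}
\pi_m(1)\le C^s\prod_i\frac{w_i+w_{i'}}q .
\end{equation}
We may ignore the indices with $w_i\ge q$, and assume that both signs occur among the others. For such $i,j$ with $m_i=1$ and $m_j=-1$, the constraints $e$ and $m-e$ confine $X_i-X_j$ to an interval of length $-a\,e^\top A(m-e)\le C(w_i+w_j)/q$. Let $i_0$ and $j_0$ minimize $w$ among the positive and the negative entries. Passing through $i_0$ where necessary, each $X_i-X_{j_0}$ is confined to an interval of length $C(w_i+w_{i'})/q$. By diagonal dominance of $B$ on these indices, the differences have covariance at least $cI$. Conditioning on $\ip Xm$ leaves all but one eigenvalue at least $c$. So after one suitable coordinate is dropped, their joint density is at most $C^s$. This proves \eqref{thin}.

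\emph{Supports with $s>1000$.} There are at most $(Cr/s)^s$ such vectors. Regard the support as an independent uniform sample, counting only samples without repetition. Condition on the one or two indices in a term of the bound on $Q(m)$. Expand $\prod(w_i+w_{i'})$ into at most $(2s)^{s-2}$ products, and bound each factor by
\[
2q^{-0.1}+2J\,1\{|K_{ik}|>q^{-0.1}\}+2q\,1\{|K_{ik}|>J\}.
\]
By (D2) and (D3), in each row the two indicators have frequency at most $q^{-0.2}$ and $q^{-20}$. Each index is the first index of at most two factors. So any $N$ factors contain a forest with $N/4$ edges, and all but one of these edges can be exposed through a new index. Hence $N_1$ indicators of the first kind and $N_2$ of the second all equal one with probability at most
\[
\big(q^{-0.2(N_1/4-1)}q^{-20(N_2/4-1)}\big)^{1/2}\le q^{11-N_1/40-5N_2/2}.
\]
Each product thus has conditional mean at most $q^{11-0.02(s-2)}$. The total contribution is at most $\sum_{s>1000}C^sq^{14-0.02(s-2)}(\Delta+\Upsilon)\le(\Delta+\Upsilon)/q$.

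\emph{Supports with $4\le s\le1000$.} Let $k$ be the largest $|K_{ij}|$ on the support. Then $Q(m)\le C(1+k)/q^4$.

If $k\le CJ$, then \eqref{neg} and \eqref{thin} give the bound $Jq^3r^{-s}(k^2+q^{-4})Q(m)$. This sums to at most $J(\Delta+\Upsilon)/q$.

If $k>CJ$, then $D(m)<0$ gives $q^2|E(m)|\le C\sqrt k$. The largest term of $E(m)$ must be cancelled, so a second pair has $|K|>J$. Supports with two such pairs form a fraction $O(\Delta q^{-2000})$, and they contribute $O(\Delta q^{-999})$.

\subsection{The positive terms}

Let $J_1\ge\log q$ be a value of $J$ for which (D1) and (D2) hold, and let $J_1^{-2}\le\eta\le2J_1^{-2}$. We show that
\begin{equation}\label{gain}
\sum_{\text{roots }e}T_e\Xi_e\ge cq\eta^2(\Delta+\Upsilon).
\end{equation}
Together with \eqref{deriv} and the bound on the negative terms, this gives \eqref{goal}.

\paragraph{Tame points.} Call $i$ \emph{tame} if $\avg_le^{|K_{il}|/J_1}\le q^{11}/\Delta$. By (D1), all but a fraction $C\Delta q^{-11}$ of the points are tame. Put $\Delta'=\Delta+q^4/|W|$. Every row has $\avg_lK_{il}^2\le q^2\sqrt{\Delta'}$, since the operator norm of $\avg z_lz_l^\top$ is at most its Frobenius norm. With (D2), this shows that $|K_{il}|>J_1$ for a fraction at most $(\Delta'/q)^{1/5}$ of the $l$. For tame $i$, we also have $\avg_le^{|K_{il}|/J_1}\le\min(q^{11}/\Delta,e^{q^2})\le(q/\Delta')^{12}$. Since $\eta J_1\to0$, H\"older's inequality gives, for any fixed $C$,
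\begin{equation}\label{tame}
\avg_le^{C\eta|K_{il}|}\le2\qquad(i\text{ tame}).
\end{equation}

Call a pair \emph{weak} if $\eta|K_{ij}|\le C_0$, for a large constant $C_0$, and \emph{strong} otherwise. Fix a weak pair of tame points and put $e=e_i-e_j$. Then $t_e^2=q^2+o(1)$ and $A(e)/B(e)=2+O(q^{-2})$. Represent $\mu_e-c_e$, modulo constants, by the vector $b$ with $b_i=b_j=0$. Since $\mu_e=\frac a2(A(e)/B(e))Be$,
\begin{equation}\label{offset}
b_l=\frac{a\eta}2\Big[\rho_{il}-\rho_{jl}-y_i+y_j+O(q^{-2})(|\rho_{il}|+|\rho_{jl}|+|y_i|+|y_j|)\Big].
\end{equation}
For $0\le s\le1$, let $\PP_s$ be the law of $X$ conditioned on $X_i-X_j=\frac a2A(e)$ and shifted by $(s-1)b$. Thus $\pi_e(s)=\PP_s(\mathcal V)$. Under $\PP_s$ we can write $X_l=(1-\eta)\xi_l+\zeta_l$ for $l\ne i,j$. Here the $\xi_l$ are independent standard normals, independent of $(\zeta,X_i,X_j)$, and the covariance of $\zeta$ is at most $G=B-(1-\eta)^2I$.

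\paragraph{Reduction to four points.} Let $I\supset\{i,j\}$ consist of at most four tame points. Call $x\in\mathbb R^I$ \emph{admissible} if $\ip xk\le\frac{a'}2(B(k)+|k|^2)+C/a$ for all $k\in\mathbb Z^I$. We claim:
\begin{quote}
$(**)$ Given $X_I=x^*$ with $|x^*|\le Ca$, the following has probability at least $c$. Every relevant constraint not supported in $I$ holds when $X_I$ is replaced by any admissible $x$.
\end{quote}

Let $X^\circ$ be the residual of the other coordinates after regression on $X_I$, with covariance $B^\circ$. Put $c_l=1-C_1q^{-2}(1+\eta\sum_{p\in I}|K_{pl}|)$. Apply Lemma~\ref{flow} with $Q=0$ to $\mathbb Z^{W\setminus I}$, with squared norm $\sum c_lk_l^2$. It shows that
\[
\ip{X^\circ}k\le\tfrac{a'}2\Big(B^\circ(k)+\sum_lc_lk_l^2\Big)\quad\text{for all integer }k
\]
with probability at least $\prod_l(2\Phi(a'\sqrt{c_l})-1)$. By \eqref{sizes}, \eqref{tame} and H\"older's inequality, this product is at least $c$.

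Write $m=(k_I,k)$ with $k\ne0$. Let $v\in\mathbb R^I$ be the coefficient in the regression of $\sum_{l\notin I}k_lX_l$ on $X_I$. Then $B(m)=B(k_I+v)+B^\circ(k)$. Let $x^\circ=x^*-(s-1)b_I$. By \eqref{tangent}, it is enough that
\[
\Big[\tfrac{a'}2\big(B(k_I+v)+|k_I|^2\big)-\ip x{k_I}-\ip{x^\circ}v\Big]+\tfrac{a'}2\sum_l(1-c_l)k_l^2\ge\sum_l|b_lk_l| .
\]
The bracket is nonnegative when $|k_I|$ exceeds a constant. Otherwise it is at least $-C/a-Ca|v|$, by admissibility and convexity in $v$. Both $a|v|$ and $\sum|b_lk_l|$ are at most $(C/a)\sum_l(1+\eta\sum_{p\in I}|K_{pl}|)|k_l|$. A large $C_1$ therefore proves $(**)$.

Taking $I=\{i,j\}$ and $|X_i-a|\le1/a$ gives $\pi_e(1)\ge c/q$.

\paragraph{Applying Lemma~\ref{cap}.} We use lines parallel to the $\xi_l$ axes. We select only lines that end at $|X_l|=a+O(1/a)$ with $0.9a\le\beta\le1.1a$. Then $\kappa_l\le C\bar\kappa_l$, where
\[
\bar\kappa_l=\sum_\pm a\phi(\beta_l^\pm)1\{|\beta_l^\pm|\ge0.8a\}\le r^{-c},\qquad\beta_l^\pm=\frac{\pm a-\zeta_l}{1-\eta}.
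\]
Expectations of $\phi(\beta_l^\pm)$ are, up to a factor $1-\eta$, densities of $X_l$ at $\pm a$. Put $R_l=\sum_{p\in I}|K_{pl}|$. Given $X_I=x^*$, for distinct $l,l'\notin I$,
\begin{equation}\label{kap}
\E\bar\kappa_l\le C\frac{q^2}re^{C\eta R_l},\qquad\E\bar\kappa_l\bar\kappa_{l'}\le C\frac{q^4}{r^2}e^{C\eta(R_l+R_{l'}+|K_{ll'}|)} .
\end{equation}

In the configurations below, each coordinate in $I$ is either $\pm a+O(1/a)$ or at most $a/2$ in absolute value. On $I$, the matrices $A/2$ and $B$ are within $O(\eta)$ of the identity. So the only vectors that need checking, for admissibility or as constraints, have entries $\pm1$ at extreme coordinates, with matching signs, and zeros elsewhere.

\emph{Weak pairs.} Select lines that end on the facets $e_l-e_j$. The Gram matrix of the $w_l$ is at most $C(\mathbf1\mathbf1^\top+G)$. Let $\mathcal G$ be the event that $\sum\bar\kappa_l\le Cq^2$ and $\sum\bar\kappa_l\bar\kappa_{l'}G_{ll'}^2\le C$. By \eqref{kap}, \eqref{tame}, (D1) and Markov's inequality, its conditional probability is as close to $1$ as we wish. On $\mathcal G$ we have $G\preceq C\operatorname{diag}(\kappa)^{-1}$ on the selected indices. The minimum in Lemma~\ref{cap} is then at least a constant times
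\begin{align*}
b^\top\big(\mathbf1\mathbf1^\top+\operatorname{diag}(\kappa)^{-1}\big)^{-1}b
&=\frac{\sum_l\kappa_lb_l^2+\frac12\sum_{l,k}\kappa_l\kappa_k(b_l-b_k)^2}{1+\sum_l\kappa_l}\\
&\ge\frac c{q^4}\sum_{l,k}\kappa_l\kappa_k\big[b_l^2+q^2(b_l-b_k)^2\big].
\end{align*}

Let $I=\{i,j,l,k\}$ be tame with all six pairs weak. We claim that
\begin{equation}\label{pair}
\E_s[1_{\mathcal V}1_{\mathcal G}\kappa_l\kappa_k]\ge(c/q)(q^2/r)^2 .
\end{equation}
Restrict to $|X_i-a|\le1/a$ and $\xi_l,\xi_k\in[0,1]$. Let $\beta_l,\beta_k$ be the values of $\xi_l,\xi_k$ at which the constraints $e_l-e_j$ and $e_k-e_j$ are tight. Weighting by $\phi(\beta_l)\phi(\beta_k)$ amounts to conditioning on $X_l$ and $X_k$ at these values, which are $a+O(1/a)$. It also multiplies by their joint density, which is at least $c\phi(a)^2$. Under this conditioning, with probability at least $c$, we have $\beta_l,\beta_k\in[0.9a,1.1a]$, the event $\mathcal G$, and the event in $(**)$. Along the segment $0\le\xi_l\le\beta_l$, the vector $X_I$ is admissible, and only $e$ and $e_l-e_j$ can bind within $I$. So the line is selected, and likewise for $k$. This proves \eqref{pair}.

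Writing $\lambda(s)=-\pi_e(s)(\log\pi_e)''(s)$, we conclude that
\begin{equation}\label{weak}
\lambda(s)\ge\frac c{qr^2}\sum_{l,k}\big[b_l^2+q^2(b_l-b_k)^2\big],
\end{equation}
where the sum is over the $l,k$ just described.

\emph{Strong pairs.} Suppose now that $\eta|K_{ij}|\le1$. Use only those tame $l$ for which $il$ is strong and $\eta|K_{jl}|\le1$. By (D2), \eqref{tame} and \eqref{kap}, their $\bar\kappa_l$ have sum at most $1$ with conditional probability $1-o(1)$. On that event, the minimum in Lemma~\ref{cap} is at least $c\sum_l\kappa_l\ip z{e_l+w_l}^2$.

Given $X_i=a+O(1/a)$, the mean of $X_l$ under $\PP_s$ has the sign of $\rho_{il}$ and size between $a\eta|\rho_{il}|/3$ and $Ca\eta$. Its variance is $1-O(\eta^2\rho_{il}^2+q^{-2})$. So its density at $a\operatorname{sign}(\rho_{il})+O(1/a)$ is at least $c\phi(a)$.

If $\rho_{il}>0$, take $I=\{i,j,l\}$ and the facet $e_l-e_j$.

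If $\rho_{il}<0$, take $I=\{i,j,l,k\}$, where $k$ is tame and has $\eta|K|\le1$ with each of $i,j,l$. Restrict $X_k$ to lie within $1/a$ below the constraint $e_k-e_j$, which has probability at least $c/r$. Then lower $X_l$ to the facet $e_k-e_l$. The other constraints that could bind are $e_i-e_l$ and $e+e_k-e_l$, and both are slack because $C_0$ is large. A line has only one lower end, so the contributions of the $(1-o(1))r$ choices of $k$ add.

In both cases the strong correlation only raises the thresholds that need checking, so the configurations are admissible. The argument for \eqref{pair} shows that $\E_s[1_{\mathcal V}\kappa_l]\ge(c/q)(q^2/r)$, even on the event above. By \eqref{offset}, $|\ip z{e_l+w_l}|\ge c\eta|K_{il}|/q$. Hence
\begin{equation}\label{strong}
\lambda(s)\ge\frac{c\eta^2}{qr}\sum_lK_{il}^2 ,
\end{equation}
where the sum is over the $l$ in use.

\paragraph{Summation.} Let $\mathcal E_{ij}/q$ be the average of the right sides of \eqref{weak} and \eqref{strong}, the latter taken as $0$ when $\eta|K_{ij}|>1$. By (D2) and \eqref{offset}, $\mathcal E_{ij}\le C\eta^2J_1\le1$.

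If $\pi_e(0)\le2\pi_e(1)$, then $\pi_e(1)\Xi_e\ge\frac12\int_0^1\lambda(s)\,ds$. Otherwise $\Xi_e\ge\log2$ by concavity, while $\pi_e(1)\ge c/q$. In either case
\[
T_e\Xi_e\ge c(q/r^2)\mathcal E_{ij}.
\]

Split $\Delta=\Delta_{\rm w}+\Delta_{\rm s}$ into its weak and strong parts. Let $K'$ be $K$ with its strong entries set to zero. By (D2), Cauchy-Schwarz and (D4), the mean squared row average of $K'$ is $o(\Delta+\Upsilon)$. Expanding the squares and averaging over distinct indices,
\begin{align*}
\avg(K'_{il}-K'_{jl}-K'_{ik}+K'_{jk})^2&=4\Delta_{\rm w}+o(\Delta+\Upsilon),\\
q^2\avg(y_i-y_j)^2&=(2+o(1))\Upsilon .
\end{align*}
Given any two indices, all the other pairs have $\eta|K|\le1$ with probability $1-O(q^{-2000})$. Tuples containing a point that is not tame contribute $O(\Delta q^{-7})$. So the restrictions in \eqref{weak} and \eqref{strong} change these averages, and $\Delta_{\rm s}$, by $o(\Delta+\Upsilon)$. With \eqref{offset},
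\[
r^{-2}\sum_{i,j}\mathcal E_{ij}\ge c\eta^2(\Delta_{\rm w}+\Delta_{\rm s}+\Upsilon)-o(\eta^2)(\Delta+\Upsilon).
\]
This gives \eqref{gain} and completes the proof of Lemma~\ref{local}.

\begin{thebibliography}{}

\bibitem[Anderson, 1955]{anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.}, 6:170--176.

\bibitem[Aronow et~al., 2014]{agl}
Aronow, P.~M., Green, D.~P., and Lee, D.~K.~K. (2014). Sharp bounds on the variance in randomized experiments. {\em Ann. Statist.}, 42:850--871.

\bibitem[Brown, 1984]{brown}
Brown, L.~D. (1984). A note on the Tukey-Kramer procedure for pairwise comparisons of correlated means. In {\em Design of Experiments: Ranking and Selection}. Dekker.

\bibitem[Fogarty, 2018]{fogarty}
Fogarty, C.~B. (2018). On mitigating the analytical limitations of finely stratified experiments. {\em J. R. Stat. Soc. B}, 80:1035--1056.

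\bibitem[Grisvard, 1985]{grisvard}
Grisvard, P. (1985). {\em Elliptic Problems in Nonsmooth Domains}. Pitman.

\bibitem[Hayter, 1984]{hayter84}
Hayter, A.~J. (1984). A proof of the conjecture that the Tukey-Kramer multiple comparisons procedure is conservative. {\em Ann. Statist.}, 12:61--75.

\bibitem[Hayter, 1989]{hayter89}
Hayter, A.~J. (1989). Pairwise comparisons of generally correlated means. {\em J. Amer. Statist. Assoc.}, 84:208--213.

\bibitem[Higgins et~al., 2015]{hss}
Higgins, M.~J., S\"avje, F., and Sekhon, J.~S. (2015). Blocking estimators and inference under the Neyman-Rubin model. arXiv:1510.01103.

\bibitem[Hochberg and Tamhane, 1987]{ht}
Hochberg, Y. and Tamhane, A.~C. (1987). {\em Multiple Comparison Procedures}. Wiley.

\bibitem[Imai, 2008]{imai}
Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. {\em Stat. Med.}, 27:4857--4873.

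\bibitem[Ivanchenko and Yamnenko, 2026]{iy}
Ivanchenko, D. and Yamnenko, R. (2026). Dunnett's and Tukey's procedures under mixed model covariance structures: dimensional reduction of multivariate-$t$ integrals. arXiv:2610.26115.

\bibitem[Kolesnikov and Milman, 2017]{km}
Kolesnikov, A.~V. and Milman, E. (2017). Brascamp-Lieb-type inequalities on weighted Riemannian manifolds with boundary. {\em J. Geom. Anal.}, 27:1680--1702.

\bibitem[Kramer, 1957]{kramer}
Kramer, C.~Y. (1957). Extension of multiple range tests to group correlated adjusted means. {\em Biometrics}, 13:13--18.

\bibitem[Nishiyama and Seo, 2008]{ns}
Nishiyama, T. and Seo, T. (2008). The multivariate Tukey-Kramer multiple comparison procedure among four correlated mean vectors. {\em Amer. J. Math. Management Sci.}, 28.

\bibitem[Pashley and Miratrix, 2021]{pm}
Pashley, N.~E. and Miratrix, L.~W. (2021). Insights on variance estimation for blocked and matched pairs designs. {\em J. Educ. Behav. Stat.}, 46:271--296.

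\bibitem[Pr\'ekopa, 1973]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Regev and Stephens-Davidowitz, 2024]{rsd}
Regev, O. and Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. {\em Ann. of Math.}, 199:1--49.

\bibitem[Royen, 2014]{royen}
Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\em Far East J. Theor. Stat.}, 48:139--145.

\bibitem[Shamov, 2016]{shamov}
Shamov, A. (2016). On Gaussian multiplicative chaos. {\em J. Funct. Anal.}, 270:3224--3261.

\bibitem[Sinclair and Jerrum, 1989]{sj}
Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. {\em Inform. and Comput.}, 82:93--133.

\bibitem[Talagrand, 1996]{talagrand}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. {\em Geom. Funct. Anal.}, 6:587--600.

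\bibitem[Tukey, 1953]{tukey}
Tukey, J.~W. (1953). The problem of multiple comparisons. Manuscript, Princeton University.

\end{thebibliography}
\end{document}
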